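# Collapse Remembers, Spread Forgets: What Supervised Contrastive Training Keeps of Its Initialization

Claude

*Autonomous unpublished manuscript*

## Abstract

A representation trained on coarse labels should retain the subclasses hidden inside them. Chen et al. (2022) pursue this goal with $L_{\text{spread}}$, which prevents class collapse by giving weight $\alpha$ to a class-conditional InfoNCE term. They bound transfer error by the ratio of subclass width to class spread. Their loss is invariant under permutations within a class, so it has no preference for keeping subclasses together. We ask whether subclass clusters that are *already present at initialization* survive training. For gradient flow on freely moving embeddings with $K$ classes, the answer changes exactly at the collapse threshold $\alpha_c=K/(2K-1)$, and it is collapse that preserves the clusters.

Below the threshold, a magnified collapsing class converges to a bi-Lipschitz copy of its initial embedding, apart from $K-2$ coordinates. Tight clusters around any linearly independent centers stay tight for all time, with bounds independent of the dimension $d$ and class size $n$. Above the threshold, every class at every local minimum has effective rank of order $\min(d,n)$, however small its spread. Consequently, from almost every initialization, the ratio converges to $1+O(d^{-1/2}+n^{-1/2})$, essentially its value for a random subset of the class.

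## 1 Introduction

Training on coarse labels often starts from an embedding that already contains finer distinctions. A pretrained model may separate cats from dogs before it is tuned to separate animals from vehicles. We would like to know which objectives keep such distinctions.

We study this question for supervised contrastive learning (SupCon) [1], whose minimizers send each class to a single point [2]. Chen et al. [3] prevent this collapse with the loss $L_{\text{spread}}$. They identify two quantities that matter for coarse-to-fine transfer: the spread $s_f(y)$ of a class and the width $\sigma_f(z)$ of a subclass. Their error bound scales with

$$\rho_f(z)=\sigma_f(z)/s_f(y).$$

They also observe that the loss is invariant under class-fixing permutations, and they propose additional mechanisms to break that invariance.

Initialization already breaks the invariance, so it is natural to ask what training does to $\rho_f$. There are two challenges.

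**Challenge 1: The ratio is $0/0$ at collapse.** The limiting embedding does not determine the limiting ratio, so we must follow the trajectory. Here permutation invariance helps, because it makes all points of a class follow the same vector field. We show that the magnified class converges, and we identify the coordinates it loses (Theorem 1). We then show that clustered initializations reach collapse quickly, with the ratio growing by only a bounded factor (Theorem 2).

**Challenge 2: The limit is not explicit when there is spread.** With many more points than dimensions, training may stop at a local minimum that we cannot describe. We prove an inequality that holds at all of them: the variance of each class is distributed over order $\min(d,n)$ directions (Theorem 3). No large subset of such a class can form a tight cluster.

Together, these results give a dichotomy. Start with subclasses of small radius $\delta$ around linearly independent centers, and put $\eta=1/d+1/n$.

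| | $\alpha<\alpha_c$ | $\alpha>\alpha_c$, almost every initialization |
|---|---|---|
| Spread $s_f(y)$ | tends to $0$ | has a positive limit |
| Ratio $\rho_f(z)$ | $O(\delta)$ at all times | tends to $1+O(\sqrt\eta)$ |
| Margin error of [3], after standardizing each class | $0$ at all times | at least $1-O(\eta)$ at the limit |

## 2 Background

Section 2.1 describes the data and the transfer task. Section 2.2 defines training. Section 2.3 locates the collapse threshold. Proofs are in Appendix A.

### 2.1 Data Setup

We use the setting of [3]. Inputs $x\sim\mathcal P$ on $\mathcal X$ have a class $h(x)$, and there are $K\ge2$ equally likely classes. Each class $y$ has two subclasses of positive probability, and $h_s(x)$ is the subclass of $x$. We write $\mathbb E_y$ and $\mathbb E_z$ for conditional expectations. A *training set of size $n$* is the case where each class is uniform on $n$ points.

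An encoder is any measurable map $f:\mathcal X\to\mathcal S^{d-1}$, where $d\ge K$. Define

$$m_y=\mathbb E_y f,\qquad r(x)=f(x)-m_{h(x)},\qquad \Sigma_y=\mathbb E_y\,rr^\top,\qquad \nu_y=\operatorname{tr}\Sigma_y=1-\|m_y\|^2 .$$

Let $\bar m$ and $\nu$ be the averages of $m_y$ and $\nu_y$ over classes. Spread and subclass width are

$$s_f(y)=\mathbb E_y\|r\|,\qquad \sigma_f(z)=\mathbb E_z\|f-\mathbb E_zf\|.$$

**Coarse-to-fine transfer.** For subclasses $z,z'$ of one class and $\gamma>1$, the margin error of the mean classifier, with exact means, is

$$L_{\gamma,f}(z)=\Pr_{x\sim\mathcal P_z}\big[f(x)^\top(\mathbb E_zf-\mathbb E_{z'}f)<\log\gamma\big].$$

This error penalizes a class merely for being small. We therefore also evaluate it on the *standardized* features $\hat f(x)=r(x)/s_f(h(x))$.

### 2.2 The Loss and Its Gradient Flow

Given $x$, let $x^+$ be an independent draw from its class, and $x^-$ a draw from the other classes. As in [3], augmentations of distinct inputs are disjoint. We give each augmentation the embedding of its source, so the augmentation term vanishes.

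Put $G(x,x')=f(x)^\top f(x')$ and $Z^\pm(x)=\mathbb E_{x^\pm}e^{G(x,x^\pm)/\tau}$, where $\tau>0$ is the temperature. For $\alpha\in[0,1]$, the asymptotic loss of [3, Definition 1] satisfies $\tau L_{\text{spread}}+\alpha=F$, where

$$F(f)=-(1-\alpha)\,\mathbb E\,G(x,x^+)+(1-\alpha)\tau\,\mathbb E\log Z^-(x)+\alpha\tau\,\mathbb E\log Z^+(x).$$

Training is the gradient flow $(f_t)_{t\ge0}$ of $F$ in $L^2(\mathcal P)$, with values constrained to the sphere. This is the dynamical form of the infinitely powerful encoder in [3]. On a training set it is projected gradient flow on the embedding vectors.

We call a critical point $f$ *stable* if the second derivative of $F$ along $(f+s\xi)/\|f+s\xi\|$ is nonnegative at $s=0$ for every bounded tangent field $\xi$. Every local minimum is stable. On a training set, the flow converges to a stable point from almost every initialization (Lemma 6).

### 2.3 The Collapse Threshold

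An encoder is *class-collapsed* if $f(x)=v_{h(x)}$ for a regular simplex $v$ of $K$ unit vectors summing to zero. Set

$$\alpha_c=\frac K{2K-1},\qquad c=\frac{2K(1-\alpha)}{K-1}-2\alpha,$$

so that $c$ has the sign of $\alpha_c-\alpha$. Also set

$$V_y=\operatorname{tr}(\Sigma_y^2)+m_y^\top\Sigma_ym_y,\qquad R_+=\frac1K\sum_yV_y,\qquad R_-=\|\bar m\|^2+\mathbb E_x\operatorname{Var}_{x^-}G(x,x^-).$$

**Lemma 1.** *We have $F=-\frac c2+\frac c2\nu+J$, where $J$ lies between two positive multiples of $\alpha R_++(1-\alpha)R_-$. The multiples depend only on $K$ and $\tau$. For $\alpha<\alpha_c$, the minimizers of $F$ are exactly the class-collapsed encoders.*

The value $\alpha_c$ agrees with the threshold $2/3$ derived in [3] for $K=2$, and with their numerical value $0.6$ for $K=3$.

## 3 Collapse Remembers

In Section 3.1 we describe the shape of a collapsing class. In Section 3.2 we show that initial clusters survive. Section 3.3 gives a solvable example. The results of the first two subsections allow any data distribution unless a training set is specified.

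### 3.1 The Shape of a Collapsing Class

**Theorem 1.** *Let $\alpha<\alpha_c$. There are $\delta_0,C>0$, depending only on $K,\tau,\alpha$, with the following property. Suppose that, at some time $T$, the encoder $f_T$ is within $\delta_0$ of a class-collapsed encoder in the supremum norm.*

*Then $f_t$ converges uniformly to a class-collapsed encoder with some simplex $v$, and $e^{ct}r_t$ converges uniformly to a map $g:\mathcal X\to\operatorname{span}(v)^\perp$. There is also a map $\chi:\mathcal X\to\mathbb R^{K-2}$ such that $\Psi=(g,\chi)$ satisfies*

$$\tfrac12e^{-CT}\|f_0(x)-f_0(x')\|\le\|\Psi(x)-\Psi(x')\|\le2e^{CT}\|f_0(x)-f_0(x')\|$$

*whenever $h(x)=h(x')$.*

For two classes, the magnified limit retains all the information in the initial embedding of each class. For more classes, it loses only the $K-2$ tangent directions that point toward other class centers. This count is sharp: $g$ takes values in dimension $d-K+1$, while a class can initially fill an open subset of $\mathcal S^{d-1}$.

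A single affine map performs the magnification for all classes. If $Q_t$ projects orthogonally to the centered class means, then $e^{ct}Q_t(f_t-\bar m_t)=Q_te^{ct}r_t\to g$.

The hypothesis holds on every trajectory that collapses uniformly. Here are two cases that require no cluster structure.

**Proposition 1.** *The hypothesis of Theorem 1 holds in each of these cases.*

*(a) $K=2$, $\alpha=0$, and a hyperplane through the origin separates the initial classes with margin $\varrho>0$. One can take $T\le C\varrho^{-1}\log(2/\varrho)$.*

*(b) $\alpha<\alpha_c$, $d\ge d_0(K,\tau,\alpha)$, the data form a training set of any size, and $f_0$ lies outside a null set.*

### 3.2 Our Memory Result

Theorem 1 alone does not control $\rho_f$. The time $T$ could be long, and two subclasses could differ only in the lost coordinates. The next result rules out both problems.

**Theorem 2.** *Let $\alpha<\alpha_c$. There is a constant $C$, depending only on $K,\tau,\alpha$ and the subclass proportions, with the following property. Let $(u_z)$ be unit vectors, one per subclass, whose Gram matrix has least eigenvalue at least $\kappa>0$. Put $B=(2/\kappa)^C$, and suppose that $\|f_0(x)-u_{h_s(x)}\|\le1/B$ for all $x$.*

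*Then Theorem 1 applies with $T\le C\log(2/\kappa)$. For every subclass $z$, every $t\ge0$ and every $\gamma\in(1,e]$,*

$$\rho_{f_t}(z)\le B\,\rho_{f_0}(z)\qquad\text{and}\qquad L_{\gamma,\hat f_t}(z)=0 .$$

The centers need not respect the labels: subclasses of different classes may start closer together than subclasses of the same class. The temperature is arbitrary, and $B$ does not depend on the dimension or the number of points.

Theorem 1 of [3] shows that the margin error of SupCon approaches one. For these initializations, that failure is entirely a matter of scale at every finite time.

### 3.3 An Exactly Solvable Example

Let an input consist of a class $y$ and $k\ge2$ independent uniform signs $\epsilon_j$. The first sign determines the subclass. Consider

$$f(y,\epsilon)=\sqrt{a_0}\,e_0+\sqrt q\,v_y+\sum_{j=1}^k\epsilon_j\sqrt{a_j}\,e_{y,j},\qquad q+\sum_{j=0}^ka_j=1,$$

where the vectors $e_0,e_{y,j}$ are orthonormal and orthogonal to the simplex $v$. Start with $a_0,q>0$ and $a_1>a_2=\dots=a_k>0$.

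**Proposition 2.** *For $\alpha<\alpha_c$, the quantity $\rho^2/(1-\rho^2)$ is nondecreasing in time and grows by a total factor of at most*

$$1+\frac{2\alpha}{\tau c}\cdot\frac{a_1(0)}{q(0)} .$$

*For $\alpha=\alpha_c$, we have $\rho^2\to1-1/k$, however small $a_2(0)$ is.*

In this example SupCon conserves the ratio exactly, and the InfoNCE term can only increase it. The example also shows that Theorem 2 fails at $\alpha_c$.

## 4 Spread Forgets

In Section 4.1 we bound the class covariances at stable points. In Section 4.2 we derive consequences for subclasses. Section 4.3 states the dichotomy.

Throughout this section, the data either form a training set of size $n$ or have no atoms, in which case we set $n=\infty$. Recall that $\eta=1/d+1/n$.

### 4.1 Stable Classes Use Many Directions

**Theorem 3.** *There is a constant $C$, depending only on $K$ and $\tau$, such that the following holds whenever $\eta\le1/C$. For every $\alpha\in(\alpha_c,1]$, every stable point $f$ and every class $y$,*

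$$\nu_y>0\qquad\text{and}\qquad \operatorname{tr}(\Sigma_y^2)+m_y^\top\Sigma_ym_y\le C\eta\,(\operatorname{tr}\Sigma_y)^2 .$$

The effective rank $(\operatorname{tr}\Sigma_y)^2/\operatorname{tr}(\Sigma_y^2)$ never exceeds $\min(d,n)$, so the order of the bound is optimal.

The bound is relative to the size of the class and is uniform in $\alpha$. This matters because the spread can be arbitrarily small near $\alpha_c$, in the range studied in [3]. An additive error of order $\eta$ would say nothing about the shape of such a class.

### 4.2 Consequences for Subclasses

**Corollary 1.** *Under the assumptions of Theorem 3, split a class in any way into subclasses $z,z'$, each of conditional probability at least $\pi$. Then, with $C=C(K,\tau)$,*

$$|\rho_f(z)-1|\le\frac{C\sqrt\eta}{\pi},\qquad \min\{L_{\gamma,f}(z),\,L_{\gamma,\hat f}(z)\}\ge1-\frac{C\eta}{\pi^2\log^2\gamma}.$$

The split may be chosen after seeing the embedding, so no class-fixing permutation improves these bounds. In high dimension, a mechanism that only selects among minimizers of $L_{\text{spread}}$ cannot make the ratio small.

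When the dimension is at least the number of points, the forgetting is exact.

**Proposition 3.** *Let $\alpha>\alpha_c$. Consider a training set of size $n\ge2$ whose initial embedding vectors are linearly independent. Each class converges to $n$ distinct equidistant points, and their common distance does not depend on the initialization.*

### 4.3 Overall Takeaways

Theorem 2, Corollary 1 and Lemma 6 give the dichotomy from the introduction.

**Corollary 2.** *Fix $K,\tau,\alpha,\kappa$, the subclass proportions, and $\gamma\in(1,e]$. Take a training set with $\eta$ sufficiently small and centers as in Theorem 2. Draw each $f_0(x)$ independently from a density on the cap of radius $\delta$ around its center.*

- *If $\alpha<\alpha_c$ and $\delta$ is sufficiently small, then $\rho_{f_t}(z)=O(\delta)$ and $L_{\gamma,\hat f_t}(z)=0$ for all $t$ and $z$.*
- *If $\alpha>\alpha_c$, then for every $\delta>0$, almost surely, the limit satisfies $\rho_{f_\infty}(z)=1+O(\sqrt\eta)$ and $L_{\gamma,\hat f_\infty}(z)\ge1-O(\eta)$ for all $z$.*

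*All constants are independent of $n$ and $d$.*

## 5 Related Work and Discussion

**Contrastive geometry.** The loss, the ratio and class-fixing permutation invariance are due to Chen et al. [3]. Collapse at SupCon minimizers is established in [2] and in greater generality in [4]. Behnia and Thrampoulidis [5] treat local minima. Lee et al. [6] find the global minimizers and collapse threshold of a related mixed loss when $d\ge Kn-1$. Their classes are equilateral, as in Proposition 3. Theorem 3 covers all stable points and allows $n\gg d$, and Theorems 1 and 2 describe information that the minimizers do not show.

**Structure inside collapse.** The closest work to Section 3 is by Yang, Steinhardt and Hu [7]. They found experimentally that apparently collapsed features retain subclasses, and they proved separation for a one-hidden-layer network on Gaussian mixtures. They also note that models with free features omit the input distribution. Our results show how input structure can persist in such a model through initialization, and at which loss weight it stops doing so. Tirer, Huang and Niles-Weed [8] keep features near given ones through an explicit penalty. Xue et al. [9] and Zhao et al. [10] study fine structure that appears early in training and later fades. We know of no earlier result showing that preventing collapse is what destroys initial clusters.

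**Techniques.** Lemma 5 adapts the tangent perturbations of Montanari [11] and Mei et al. [12], which give additive $O(1/d)$ optimality gaps for linear semidefinite objectives. We obtain an error proportional to $\nu^2$ by perturbing orthogonally to the class means and subtracting a null vector of the stationarity operator. The integral equation in the proof of Theorem 2 is Levinson's [13]. Proposition 1(a) uses the standard hemisphere argument for consensus, as in [14]. A precedent for Theorem 1 is the Kuramoto model on the sphere, whose points move by Möbius maps [15].

**Limitations.** Our embeddings move freely, and a network's parametrization can change their dynamics. Overlapping augmentations and the autoencoder of [3] change the problem, so we do not contradict the gains reported there. Corollary 1 concerns clustering and margins. It does not exclude separation by a linear probe of much larger norm. Magnifying a collapsing class requires increasing numerical precision. Our constants deteriorate as $\tau\to0$, and we make no numerical claim for a particular dimension. At $\alpha=\alpha_c$ we have only Proposition 2.

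## Appendix A. Proofs

The constants $C$ and $\theta>0$ may change from line to line. They depend only on the parameters allowed in the statement being proved, and never on $d$ or $n$.

### A.1 Proofs for Section 2 and Basic Identities

**Lemma 2.** *The Gram matrices of $(m_y)$ and $(m_y-\bar m)$ are both within $C(K)\sqrt{R_-}$ of the Gram matrix of $(\sqrt{1-\nu}\,v_y)$, where $v$ is a regular simplex. In particular, $|\nu_y-\nu|\le C\sqrt{R_-}$.*

*Proof.* Jensen's inequality, applied first to $x$ and then to $x^-$, gives

$$\operatorname{Var}_{y'\ne y}(m_y^\top m_{y'})\le KR_- .$$

So the off-diagonal entries in any one row differ by $O(\sqrt{R_-})$. By symmetry, all off-diagonal entries are within $O(\sqrt{R_-})$ of one number $o$.

The row sums are $Km_y^\top\bar m=O(\sqrt{R_-})$. Hence each diagonal entry is $-(K-1)o+O(\sqrt{R_-})$. The diagonal entries average to $1-\nu$, which determines $o$ to this accuracy. Centering changes each entry by $O(\|\bar m\|)$. ∎

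**Proof of Lemma 1.** We have

$$\mathbb E\,G(x,x^+)=1-\nu,\qquad \mathbb E\,G(x,x^-)=\frac{K\|\bar m\|^2-(1-\nu)}{K-1}.$$

Put $\Lambda^\pm(x)=\tau\log Z^\pm(x)-\mathbb E_{x^\pm}G(x,x^\pm)$. The identity then holds with

$$J=(1-\alpha)\Big(\frac K{K-1}\|\bar m\|^2+\mathbb E\Lambda^-\Big)+\alpha\,\mathbb E\Lambda^+ .$$

Taylor's formula gives $\Lambda^\pm=\tau\int_0^{1/\tau}(1/\tau-s)\operatorname{Var}_s(G)\,ds$, where the law of $x^\pm$ is tilted by $e^{sG}$. The tilted density lies between $e^{-2/\tau}$ and $e^{2/\tau}$. Thus $\Lambda^\pm$ is comparable to $\operatorname{Var}_{x^\pm}G$. Since $\mathbb E_y\operatorname{Var}_{x^+}G=\mathbb E_yf^\top\Sigma_yf=V_y$, the bounds on $J$ follow.

If $c>0$, then $F\ge-c/2$, with equality exactly when $\nu=R_-=0$. By Lemma 2, this means that $f$ is class-collapsed. ∎

**The gradient.** Let $\Omega^\pm(x,x')=e^{G(x,x')/\tau}\big(Z^\pm(x)^{-1}+Z^\pm(x')^{-1}\big)$, and define

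$$A(x,x')=\begin{cases}K\big(2(1-\alpha)-\alpha\Omega^+(x,x')\big),&h(x)=h(x'),\\[2pt] -\frac K{K-1}(1-\alpha)\,\Omega^-(x,x'),&h(x)\ne h(x').\end{cases}$$

From now on, expectations over $x,x'$ use independent draws from $\mathcal P$. As a function of the symmetric kernel $G$, the loss is convex. Its second derivative is a weighted sum of tilted variances, and

$$DF[H]=-\tfrac12\mathbb E[AH],\qquad 0\le D^2F[H,H]\le C\,\mathbb E H^2. \tag{1}$$

Define a self-adjoint operator on $L^2(\mathcal P)$ by

$$(S_f\phi)(x)=\lambda(x)\phi(x)-\mathbb E_{x'}A(x,x')\phi(x'),\qquad \lambda(x)=\mathbb E_{x'}[A(x,x')G(x,x')].$$

It acts coordinatewise on vector-valued functions. By (1), the gradient flow is

$$\partial_tf=-S_ff. \tag{2}$$

Convexity gives, for an encoder $\tilde f$ into a sphere of *any* dimension,

$$F(\tilde f)\ge F(f)+\tfrac12\langle\tilde f,S_f\tilde f\rangle . \tag{3}$$

Both $A$ and $\lambda$ are bounded and Lipschitz in $f$ for the supremum norm, with constants $C(K,\tau)$. So the flow exists for all time, and two trajectories separate by a factor of at most $e^{Ct}$.

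### A.2 Proofs for Section 3

For a regular simplex $v$, let $\Pi_y$ project onto $\operatorname{span}(v)\cap v_y^\perp$, which has dimension $K-2$. Put $\omega=2(1-\alpha)K/(\tau(K-1)^2)$.

**Lemma 3.** *Let $x,x'$ belong to class $y$, and put $\Delta=f_t(x)-f_t(x')$. Then $\|\dot\Delta\|\le C\|\Delta\|$. If $f_t$ is within $\delta$ of the class-collapsed encoder with simplex $v$, then*

$$|v_y^\top\Delta|\le\delta\|\Delta\|,\qquad \|\dot\Delta+(cI+\omega\Pi_y)\Delta\|\le C\delta\|\Delta\|.$$

*Proof.* Write $\alpha_+=\alpha$ and $\alpha_-=1-\alpha$. By (2), all points of class $y$ follow the field $X(u)=b(u)-(u^\top b(u))u$, where

$$b(u)=2(1-\alpha)m_y-\sum_\pm\alpha_\pm\,\mathbb E_{x^\pm}\left[\left(\frac{e^{u^\top f(x^\pm)/\tau}}{\mathbb E_{x^\pm}e^{u^\top f(x^\pm)/\tau}}+\frac{e^{u^\top f(x^\pm)/\tau}}{Z^\pm(x^\pm)}\right)f(x^\pm)\right].$$

On the unit ball, $DX(u)$ is bounded and jointly Lipschitz in $(u,f)$. This gives the first claim.

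The vectors $v_{y'}$ with $y'\ne y$ have mean $-v_y/(K-1)$ and covariance $K(K-1)^{-2}\Pi_y$. At collapse we therefore have $b(v_y)=cv_y$, and $Db(v_y)$ equals $-\omega\Pi_y$ plus a multiple of $v_yv_y^\top$. Hence $DX(v_y)=-(cI+\omega\Pi_y)$ on $v_y^\perp$.

A chord of the sphere is orthogonal to its midpoint, so $|v_y^\top\Delta|\le\delta\|\Delta\|$. Integrating $DX$ along the chord proves the last claim. ∎

**Lemma 4.** *Let $\alpha<\alpha_c$, and let $\delta$ be sufficiently small. If $f_T$ is within $\delta$ of a class-collapsed encoder, then for some regular simplex $v$,*

$$\|f_t-v_{h(\cdot)}\|_\infty\le C\delta e^{-\theta(t-T)}\qquad(t\ge T).$$

*Proof.* For $w\in(\mathcal S^{d-1})^K$, let $F_0(w)$ be the value of $F+c/2$ at the encoder $w_{h(\cdot)}$. Let $s$ be the geodesic distance from $w$ to the set of regular simplices, and suppose $s$ is small.

By Lemmas 1 and 2 and polar decomposition, the linear map sending a regular simplex to $(w_y-\bar w)$ is within $C\sqrt{F_0}$ of an isometry. Also $\|\bar w\|\le C\sqrt{F_0}$. Thus $s^2\le CF_0$.

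Let $\varphi$ be $F_0$ along a unit-speed geodesic from a nearest simplex to $w$. We have $\varphi(0)=\varphi'(0)=0$ and $|\varphi'''|\le C$. Therefore $s\varphi'(s)=2\varphi(s)+O(s^3)\ge\varphi(s)$. Together with $\|\nabla F_0\|\le Cs$, this gives

$$F_0/C\le\|\nabla F_0\|^2\le CF_0 \tag{4}$$

near the simplices.

Choose one input $x_y$ per class and put $w_y(t)=f_t(x_y)$. Let $D(t)$ be the largest class diameter. The flow is Lipschitz, so $\dot w=-K\nabla F_0(w)+O(D)$.

While $f_t$ remains in a fixed small neighborhood of the initial collapsed encoder, Lemma 3 gives $D(t)\le2\delta e^{-c(t-T)/2}$. By (4), $\dot F_0\le-F_0/C+CD^2$. Since $F_0(w(T))\le C\delta^2$, it follows that

$$\sqrt{F_0}+\|\dot w\|+D\le C\delta e^{-\theta(t-T)} .$$

The displacement of $f_t$ is then at most $C\delta$, so for small $\delta$ it never leaves the neighborhood. Hence $w$ converges at the stated rate to a zero of $F_0$. ∎

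**Proof of Theorem 1.** Take $v$ from Lemma 4, and let $Q$ project onto $\operatorname{span}(v)^\perp$. For $x,x'$ in class $y$, put $\tilde\Delta_t=e^{ct}\Delta_t$. For $t\ge T$, Lemmas 3 and 4 give

$$\Big\|\frac d{dt}\tilde\Delta+\omega\Pi_y\tilde\Delta\Big\|\le\varepsilon(t)\|\tilde\Delta\|,\qquad |v_y^\top\tilde\Delta|\le\varepsilon(t)\|\tilde\Delta\|,\qquad \varepsilon(t)=C\delta_0e^{-\theta(t-T)}.$$

Choose $\delta_0$ so that $\varepsilon(T)\le1/4$ and $\int_T^\infty\varepsilon\le1/8$. Then $\|\tilde\Delta_t\|\le2\|\tilde\Delta_T\|$.

The component $Q\tilde\Delta_t$ converges exponentially, and its limit is within $\|\tilde\Delta_T\|/4$ of $Q\tilde\Delta_T$. The component along $v_y$ decays exponentially. So does $\Pi_y\tilde\Delta_t$, because $\omega>0$. Averaging over $x'$ proves the convergence to $g$.

Using Lemma 3 on $[0,T]$ as well, we obtain

$$\|\tilde\Delta_t\|\le2e^{CT}\|\Delta_0\|\quad(t\ge0),\qquad \|e^{ct}r_t-g\|_\infty\le Ce^{cT-\theta(t-T)}\quad(t\ge T). \tag{5}$$

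Set $\chi(x)=e^{cT}\Pi_yf_T(x)$, identifying the range of $\Pi_y$ with $\mathbb R^{K-2}$. The vector $(g+\chi)(x)-(g+\chi)(x')$ differs from $\tilde\Delta_T$ by at most $\|\tilde\Delta_T\|/2$. Lemma 3 gives $e^{-CT}\|\Delta_0\|\le\|\tilde\Delta_T\|\le e^{CT}\|\Delta_0\|$, which finishes the proof. ∎

**Proof of Proposition 1(a).** Let $w=f$ on one class and $w=-f$ on the other. There is a unit vector $a$ with $\ell:=a^\top w\ge\varrho$ initially. For $K=2$ and $\alpha=0$, equation (2) becomes

$$\dot w(x)=\mathbb E_{x'}|A(x,x')|w(x')-\lambda(x)w(x),\qquad |A|\ge4e^{-2/\tau}.$$

While $\ell\ge\varrho/2$, the vectors $\xi=w/\ell$ therefore satisfy

$$\dot\xi(x)=\mathbb E_{x'}\Big[|A(x,x')|\frac{\ell(x')}{\ell(x)}\big(\xi(x')-\xi(x)\big)\Big].$$

The coefficients are bounded and at least $k_0=2\varrho e^{-2/\tau}$. For any linear functional $\phi$ of $\xi$, the upper right derivative of $\sup\phi$ is thus at most $k_0(\mathbb E\phi-\sup\phi)$.

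It follows that the closed convex hull of the values of $\xi$ shrinks. Hence $1/\ell=\|\xi\|\le1/\varrho$ for all time. Applying the same inequality to $\phi$ and $-\phi$ bounds the diameter of the hull by $2\varrho^{-1}e^{-k_0t}$. The map $\xi\mapsto\xi/\|\xi\|=w$ is $1$-Lipschitz outside the unit ball, which gives the bound on $T$. ∎

Part (b) is proved at the end of A.3.

**Proof of Theorem 2.** Let $f^\circ_t$ be the trajectory that starts with every point at its center. It stays constant on subclasses and stays in the span of the centers. We may therefore study it in dimension $M=2K$.

Let $\mathcal H\subset L^2(\mathcal P)$ be the $M$-dimensional space of functions constant on subclasses. Let $S_t$ be the restriction of $S_{f_t^\circ}$ to $\mathcal H$. Define $\Phi$ by $\dot\Phi=-S_t\Phi$ and $\Phi(0)=I$.

By linear independence, every $\phi\in\mathcal H$ has the form $a^\top f^\circ_0$ with $\|a\|\le C\kappa^{-1/2}\|\phi\|$. By (2), $\Phi(t)\phi=a^\top f_t^\circ$. Hence

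$$\|\Phi(t)\|\le C\kappa^{-1/2},\qquad\|\Phi(t)^{-1}\|\le e^{Ct}. \tag{6}$$

*Step 1: The centers approach collapse in time $O(\log(2/\kappa))$.* By compactness and Lemma 1, there is $\varepsilon>0$ such that every subclass-constant encoder in dimension $M$ with $F+c/2\le\varepsilon$ is within $\delta_0/2$ of collapse. Let $T\le\infty$ be the first time this inequality holds.

For $t<T$, apply (3) with $\tilde f$ class-collapsed. It shows that $-S_t$ has an eigenvalue of at least $2\varepsilon$.

By Lemma 6, the trajectory has length at most $C$, independently of the centers. We can therefore split $[0,T)$ into at most $C$ intervals $[t_j,t_{j+1})$ on which $\|S_t-S_{t_j}\|\le\varepsilon/(2M)$. On each interval, Lemma 7 and (6) give

$$e^{\varepsilon(t-t_j)}\le\|\Phi(t)\Phi(t_j)^{-1}\|\le C\kappa^{-1/2}e^{Ct_j}.$$

Thus $t_{j+1}\le Ct_j+C\log(2/\kappa)$. Induction over the intervals gives $T\le C\log(2/\kappa)$.

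*Step 2: The magnified centers stay apart.* By Lemma 4, we may increase $T$ by a constant so that $f_T^\circ$ is still within $\delta_0/2$ of collapse and $E_t=S_t-S_\infty$ satisfies $\int_T^\infty\|E_t\|\,dt\le1/4$.

Let $z,z'$ be the subclasses of one class, with probabilities $p(z),p(z')$. Let $\phi_*$ be the unit vector in the direction of $\mathbf 1_z/p(z)-\mathbf 1_{z'}/p(z')$. At collapse, $\lambda=c$ and $A$ depends only on the two class labels. Hence $H=S_\infty-cI$ annihilates $\phi_*$.

Let $P_+$ and $P_-$ be the spectral projections of $H$ onto its positive and nonpositive eigenvalues. Consider

$$\psi(t)=\phi_*-\int_T^te^{-H(t-s)}P_+E_s\psi(s)\,ds+\int_t^\infty e^{-H(t-s)}P_-E_s\psi(s)\,ds .$$

The integral operator has norm at most $1/4$ on bounded continuous functions on $[T,\infty)$. So there is a solution with $\|\psi(t)-\phi_*\|\le1/3$ for all $t\ge T$.

Differentiation shows that $e^{-c(t-T)}\psi(t)$ solves $\dot\phi=-S_t\phi$. By (6), it equals $a^\top f_t^\circ$ for some $a$ with $\|a\|\le C\kappa^{-1/2}e^{CT}$. Since $\langle\phi_*,\psi(t)\rangle\ge2/3$, the values of $\psi(t)$ on $z$ and $z'$ differ by at least $2/3$. Therefore

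$$e^{ct}\|f^\circ_t(z)-f^\circ_t(z')\|\ge\ell:=(\kappa/2)^C \tag{7}$$

for $t\ge T$. After enlarging $C$, this also holds for $t\le T$, by Lemma 3 and $\|u_z-u_{z'}\|^2\ge2\kappa$.

*Step 3: The clusters follow their centers.* Put $\delta=\|f_0-f_0^\circ\|_\infty$. If $\delta e^{CT}\le\delta_0/2$, then (5) applies to both trajectories. There is then $T'\le C\log(2/\kappa)$ after which each of $e^{ct}r_t$ and $e^{ct}r^\circ_t$ stays within $\ell/16$ of its value at $T'$.

Require also that $2\delta e^{(C+c)T'}\le\ell/8$. Both requirements follow from $\delta\le1/B$ when the exponent defining $B$ is large enough. We obtain $\|e^{ct}(r_t-r^\circ_t)\|_\infty\le\ell/4$ for all $t$. By (7), points in different subclasses of one class satisfy $\|\tilde\Delta_t\|\ge\ell/2$.

For independent copies $Y,Y'$ of a random vector,

$$\mathbb E\|Y-\mathbb EY\|\le\mathbb E\|Y-Y'\|\le2\,\mathbb E\|Y-\mathbb EY\|.$$

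Combining this with the separation and (5) gives

$$e^{ct}s_{f_t}(y)\ge\ell/C,\qquad e^{ct}\sigma_{f_t}(z)\le4e^{CT}\sigma_{f_0}(z).$$

Since $s_{f_0}(y)\le1$, the bound on $\rho_{f_t}$ follows.

Finally, suppose both subclasses are single points and $z$ has conditional probability $\pi$. The standardized score on $z$ is then $1/(4\pi^2(1-\pi))\ge27/16$. In our situation, (5) bounds each subclass diameter by $8\delta e^{CT}/\ell$ times the separation. When this factor is small, it changes the score by at most $C\delta e^{CT}/\ell$. Enlarging $B$ makes every score at least $1\ge\log\gamma$. ∎

**Proof of Proposition 2.** Similarities between different classes are constant, and so is $Z^+$. Under the same-class tilt, the $j$th sign has mean $\epsilon_j\tanh(a_j/\tau)$. The field $b$ in Lemma 3 therefore equals

$$-2\alpha\sqrt{a_0}\,e_0+c\sqrt q\,v_y-2\alpha\sum_{j\ge1}\tanh(a_j/\tau)\,\epsilon_j\sqrt{a_j}\,e_{y,j}.$$

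So the flow preserves the family, and

$$\dot q/q=2(c-\lambda),\qquad \dot a_j/a_j=-4\alpha\tanh(a_j/\tau)-2\lambda\quad(j\ge1).$$

For $c\ge0$ we have $\lambda\le cq\le c$, so $q$ is nondecreasing. The relations $a_1>a_2=\dots=a_k$ persist by uniqueness. Also $\rho^2/(1-\rho^2)=(k-1)a_2/a_1$. With $\zeta=a_1/q$,

$$\frac d{dt}\log\frac{a_2}{a_1}=4\alpha\Big(\tanh\frac{a_1}\tau-\tanh\frac{a_2}\tau\Big)\ge0,\qquad \frac d{dt}\log\zeta=-2c-4\alpha\tanh\frac{a_1}\tau .$$

Suppose $c>0$. Change variables from $t$ to $\zeta$ and use $\tanh(a_1/\tau)\le\zeta/\tau$. The total increase of $\log(a_2/a_1)$ is at most

$$\int_0^{\zeta(0)}\frac{2\alpha\,d\zeta}{\tau c+2\alpha\zeta}=\log\Big(1+\frac{2\alpha\zeta(0)}{\tau c}\Big).$$

Now suppose $c=0$ and $a_2/a_1$ has a limit below $1$. The first equation forces $\int_0^\infty a_1\,dt<\infty$. The second then keeps $\zeta$, and hence $a_1=q\zeta$, bounded away from zero. This is a contradiction. ∎

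### A.3 Proofs for Section 4

Here all constants depend only on $K$ and $\tau$.

**Lemma 5.** *Let $d\ge2K$, let $\alpha\in[0,1]$, and let $f$ be stable. Every bounded vector-valued function $\phi$ satisfies*

$$-\langle\phi,S_f\phi\rangle\le\frac Cd\,\mathbb E\big[\|\phi\|^2(\|r\|^2+\nu)\big].$$

*Proof.* A prime denotes evaluation at $x'$. For a tangent field $\xi$, the Gram kernel of $(f+s\xi)/\|f+s\xi\|$ is

$$G+s(\xi^\top f'+f^\top\xi')+s^2\Big(\xi^\top\xi'-\tfrac12(\|\xi\|^2+\|\xi'\|^2)G\Big)+O(s^3).$$

Stability and (1) imply

$$-\langle\xi,S_f\xi\rangle\le C\,\mathbb E(\xi^\top f')^2. \tag{8}$$

It suffices to treat scalar $\phi$. Put $k=d-K\ge\max(2,d/2)$. Choose orthonormal vectors $e_1,\dots,e_k$ orthogonal to all class means, and let $Q$ project onto their span. Then $a:=\|Qf\|^2\le\min(1,\|r\|^2)$. Define tangent fields

$$\xi_l=\frac{\phi}{\sqrt{k-a}}\big(e_l-(e_l^\top f)f\big),\qquad l=1,\dots,k .$$

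Direct expansion gives $\sum_l\|\xi_l\|^2=\phi^2$ and

$$\sum_l\xi_l^\top\xi_l'=\phi\phi'\,\frac{k-a-a'+G\,(Qf)^\top Qf'}{\sqrt{(k-a)(k-a')}}=\phi\phi'\Big(1+O\Big(\frac{a+a'}k\Big)\Big).$$

It also gives

$$\sum_l(\xi_l^\top f')^2=\frac{\phi^2\|Qf'-G\,Qf\|^2}{k-a}\le\frac{2\phi^2(a+a')}{k-1}.$$

Sum (8) over $l$. Since $|A|\le C$ and $2|\phi\phi'|\le\phi^2+\phi'^2$, we get

$$-\langle\phi,S_f\phi\rangle\le\frac Ck\,\mathbb E[\phi^2(a+a')].$$

Finally, $a\le\|r\|^2$ and $\mathbb Ea'\le\nu$. ∎

**Proof of Theorem 3.** We compare $f$ with encoders in a larger space. Let $\zeta$ send the $n$ points of each class to a centered regular simplex of unit vectors, using mutually orthogonal spaces for different classes. In the nonatomic case, first split each class into $d$ cells of equal mass and use these as the points.

In either case, $\mathbb E_y\zeta=0$ and $\mathbb E(\zeta(x)^\top\zeta(x^+))^2\le2\eta$. For $s\in[0,1]$, define

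$$\tilde f_s(x)=\sqrt{1-s}\,v_{h(x)}\oplus\sqrt s\,\zeta(x).$$

This encoder has variance $s$, with $R_-=0$ and $R_+\le2\eta s^2$. Lemma 1 and (3) give

$$\frac c2(\nu-s)+J(f)\le C\eta s^2-\frac12\langle\tilde f_s,S_f\tilde f_s\rangle. \tag{9}$$

From here on, $R_\pm$ refer to $f$.

*Step 1: An additive bound.* Apply Lemma 5 with $\phi=\tilde f_s$. Then

$$\frac c2(\nu-s)+J(f)\le C\eta(s^2+\nu). \tag{10}$$

Recall that $c<0$. If $\nu=0$, then (10) fails for small $s>0$. Hence $\nu>0$. Taking $s=1$ gives

$$\frac{|c|}2(1-\nu)+J(f)\le C\eta. \tag{11}$$

Since $\alpha>1/2$, it follows that $V_y\le C\eta$ for every class. The theorem therefore holds whenever all $\nu_y\ge1/4$.

If $\alpha\ge3/4$, then $|c|\ge1/2$. In that case (11) gives $\nu_y\ge1-C\eta$, and we are done.

Assume now that $\alpha<3/4$. Then $R:=R_++R_-\le CJ(f)\le C\eta$. If $\nu\ge1/2$, Lemma 2 gives $\nu_y\ge1/4$ for small $\eta$. It remains to treat $\nu<1/2$.

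*Step 2: A relative bound.* By Lemma 2, the Gram matrix of $(m_y-\bar m)$ is within $C\sqrt\eta$ of that of $(\sqrt{1-\nu}\,v_y)$. Both families sum to zero, and the second Gram matrix is at least $\frac12I$ on $\mathbf 1^\perp$. For small $\eta$, there is therefore a linear map $U$ with

$$U(m_y-\bar m)=\sqrt{1-\nu}\,v_y,\qquad\|U\|\le2 .$$

In particular, $\sqrt{1-\nu}\,v_{h(x)}=Uf(x)-U(r(x)+\bar m)$.

Since $f$ is critical, $S_f(Uf)=0$. Self-adjointness then gives

$$\langle\tilde f_\nu,S_f\tilde f_\nu\rangle=\langle\phi,S_f\phi\rangle,\qquad \phi=U(r+\bar m)\oplus\sqrt\nu\,\zeta .$$

By Lemma 5,

$$-\langle\tilde f_\nu,S_f\tilde f_\nu\rangle\le\frac Cd\big(\mathbb E\|r\|^4+\nu^2+\|\bar m\|^2\big). \tag{12}$$

The sphere constraint controls the fourth moment. On class $y$,

$$\|r\|^2=\nu_y-2m_y^\top r. \tag{13}$$

Thus $\mathbb E_y\|r\|^4=\nu_y^2+4m_y^\top\Sigma_ym_y\le K^2\nu^2+4V_y$. The right side of (12) is therefore at most $C(\nu^2+R)/d$.

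Now take $s=\nu$ in (9). The term containing $c$ vanishes, leaving

$$R\le C\eta\nu^2+CR/d .$$

For large $d$ we absorb the last term and get $R\le C\eta\nu^2$. Lemma 2 then gives $|\nu_y-\nu|\le C\sqrt\eta\,\nu\le\nu/2$. Hence $\nu_y>0$ and $V_y\le KR\le C\eta\nu_y^2$ for every class. ∎

**Proof of Corollary 1.** Put $a_z=\mathbb E_zr$. For every vector $w$,

$$(w^\top a_z)^2\le\mathbb E_z(w^\top r)^2\le w^\top\Sigma_yw/\pi . \tag{14}$$

In particular, $\|a_z\|^2\le\|\Sigma_y\|/\pi\le\sqrt{V_y}/\pi$. By (13),

$$\|r-a_z\|^2-\nu_y=-2m_y^\top r-2a_z^\top r+\|a_z\|^2 .$$

By (14), the mean absolute value of the right side on $z$ is at most $5\sqrt{V_y}/\pi$. Therefore

$$|\sigma_f(z)-\sqrt{\nu_y}|\le\frac{5\sqrt{V_y}}{\pi\sqrt{\nu_y}}\le\frac{C\sqrt{\eta\nu_y}}\pi .$$

The same argument applied to the whole class gives $|s_f(y)-\sqrt{\nu_y}|\le C\sqrt{\eta\nu_y}\le\sqrt{\nu_y}/2$. This proves the bound on the ratio.

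Next put $\Delta=a_z-a_{z'}$. By (14), $(w^\top\Delta)^2\le4w^\top\Sigma_yw/\pi$. Substitute $w=f(x)$ or $w=r(x)$ and average over $z$ to obtain

$$\mathbb E_z(f^\top\Delta)^2\le4V_y/\pi^2,\qquad \mathbb E_z(r^\top\Delta)^2\le4V_y/\pi^2 .$$

The raw score is $f^\top\Delta$, and the standardized score is $r^\top\Delta/s_f(y)^2$. Both have second moment at most $C\eta/\pi^2$ on $z$. Markov's inequality finishes the proof. ∎

**Proof of Proposition 3.** The flow converges by Lemma 6. As in (6), linear independence makes every solution of $\dot\phi=-S_{f_t}\phi$ bounded. By Lemma 7, $S_{f_\infty}$ has no negative eigenvalue. By (3), the limit minimizes $F$ over all Gram matrices with unit diagonal.

Let $G$ and $\tilde G$ be two such minimizers. Equality must hold in the convexity inequality for each $\log Z^+(x)$. So $G(x,\cdot)-\tilde G(x,\cdot)$ is constant on the class of $x$. It vanishes at $x$, and hence on the whole class.

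The within-class blocks of a minimizer are therefore unique. They are then invariant under class-fixing permutations and relabelings of the classes. All classes are thus equilateral with one common distance.

This distance is positive. Indeed, $\nu=0$ implies $F\ge-c/2$, whereas $F(\tilde f_s)\le-c/2+cs/2+Cs^2<-c/2$ for small $s>0$. ∎

**Proof of Proposition 1(b).** Let $f$ be stable. Apply (3) and Lemma 5 with a class-collapsed comparison encoder. This gives $\frac c2\nu+J\le C\nu/d$. If $d>\max(2K,2C/c)$, then $\nu=J=0$, so $f$ is class-collapsed. Lemma 6 completes the proof. ∎

## Appendix B. Auxiliary Lemmas

**Lemma 6.** *Consider the gradient flow of a real-analytic function $F$ on a finite product of spheres. Its trajectories have uniformly bounded length and converge to critical points. For almost every initial point, the Hessian at the limit is positive semidefinite.*

*Proof.* We use two published results.

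The first is the Łojasiewicz gradient inequality (see [16]). The function has finitely many critical values $F_i$, and $\|\nabla F\|\ge C^{-1}|F-F_i|^\vartheta$ for some $\vartheta<1$ whenever $F$ is close to $F_i$. Elsewhere the gradient is bounded below, by compactness. The length of a trajectory is $\int|dF|/\|\nabla F\|$, so it is uniformly bounded. Convergence follows.

The second is [17, Theorem 2]. For a $C^1$ self-map of a manifold with everywhere invertible derivative, consider the fixed points at which the derivative has an eigenvalue of modulus greater than one. The initial points that converge to such a fixed point form a null set. Apply this to the time-one map of the flow. ∎

**Lemma 7.** *Let $H$ be a symmetric $M\times M$ matrix with largest eigenvalue $\mu>0$. Suppose $\|H(t)-H\|\le\mu/(4M)$ on an interval starting at $t_0$. Then $\dot\phi=H(t)\phi$ has a solution with $\|\phi(t_0)\|=1$ and $\|\phi(t)\|\ge e^{\mu(t-t_0)/2}$ throughout the interval.*

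*Proof.* The interval $(\mu/2,\mu)$ contains at most $M-1$ eigenvalues. It therefore contains a number $a$ at distance at least $\mu/(4M)$ from the spectrum. Put $\Theta=\operatorname{sign}(H-aI)$ and $q=\phi^\top\Theta\phi$. Then

$$\dot q=2aq+2\phi^\top|H-aI|\,\phi+2\phi^\top\Theta\,(H(t)-H)\phi\ge2aq .$$

Start at a unit top eigenvector, so that $q(t_0)=1$. Then $\|\phi(t)\|^2\ge q(t)\ge e^{\mu(t-t_0)}$. ∎
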